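\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Tsp}{\Theta_{\mathrm{sp}}}
\newcommand{\Tli}{\Theta_{\mathrm{li}}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Limits of Robustness to Preference Errors in Risk-Sensitive Markov Decision Problems: Sharp Horizon and Branching Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite discounted Markov decision processes (MDPs) with costs in $[0,1]$, effective horizon $H\ge2$, and a nested law invariant coherent risk measure whose envelope densities are bounded by a fixed constant. We ask how many bits about the risk measure are needed, in the worst case, to choose a policy that loses at most a small $\eps$ per period from every initial state. Put $R=\sqrt H/\eps$. For spectral risk measures the answer has order $R^{1/2}$, so it grows as the fourth root of the horizon. For general law invariant risk measures and at most $b$ successors per transition, with $b$ fixed, it has order $R^{(3b-4)/2}$. This is sharp up to constants when the densities are also bounded away from zero, and up to a power of $\log R$ otherwise. With unrestricted transitions, the logarithm of the answer has order $R^{1/2}$. The lower bounds limit every theorem on robustness to preference errors for these classes, whatever metric or parametrization it uses.
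\end{abstract}

\section{Introduction}
A risk-sensitive Markov decision process (MDP) takes the risk preferences of the decision maker (DM) as an input, and that input is never known exactly. Shao, Gupta, and Haskell \cite{SGH} place the preferences, along with the rest of the model, in a compact metric parameter space. They give conditions under which the value function is continuous, or Lipschitz continuous, in the parameter. The practical message is that a policy computed for one parameter can be kept for nearby parameters. They also point out that preference uncertainty has received little attention in dynamic problems.

Such a theorem can be strengthened by lowering its constants or by choosing a better metric. To compare all such improvements at once, we count the neighborhoods they produce. If each policy stays nearly optimal on a neighborhood, then by compactness finitely many policies serve the whole parameter space, and a stronger theorem needs fewer. This leads to our question:
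\begin{quote}
(Q) How many policies are needed so that every DM in a given class of risk preferences has a nearly optimal one?
\end{quote}
We answer (Q) for spectral risk measures and for law invariant coherent risk measures, in both cases with bounded envelope densities. Some bound on the densities is needed for the answer to be finite (Example~\ref{ex:unbounded}).

\subsection{Applications with Preference Uncertainty}
\subsubsection{Precomputed Policies}
An operator may serve many clients, or one client whose attitude to risk drifts. If policies are computed and certified in advance, then (Q) asks how many must be stored.

\subsubsection{Preference Elicitation}
An advisor may question a client and then recommend a policy. A questionnaire of $k$ yes/no questions leads to at most $2^k$ recommendations. The base-two logarithm of the answer to (Q) is therefore a lower bound on the length of any successful questionnaire.

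\subsection{Related Works}
Markov risk measures and their dynamic programming equations are due to Ruszczy\'nski \cite{Rus}. Parametric continuity was studied for risk-neutral MDPs by Dutta, Majumdar, and Sundaram \cite{DMS}, and for Markov risk measures in \cite{SGH}. Later quantitative work, such as \cite{LR,MT}, treats errors in the transition kernel when the risk measure is known.

Static optimization with incomplete preference information is developed in \cite{AD,DL}. The work on elicitation closest to ours is by Cheng, Coache, and Jaimungal \cite{CCJ}. They learn a cost function and a spectral risk measure with bounded spectrum from binary choices. They obtain convergence rates in a static model and qualitative identifiability in an infinite-horizon model.

A set of solutions that serves a class of objectives is called a portfolio. Portfolios are studied for ordered and symmetric norms in \cite{CS,GMS}, for $p$-means of rewards in MDPs in \cite{Kim}, and for robust MDPs in \cite{EJPS}. These objectives are not nested risk measures. We know of no earlier lower bound for (Q) that grows with the horizon, and of no earlier result on the role of the number of successors.

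Several of our tools are borrowed. We use Bronshtein's entropy bound for convex sets \cite{Bro}, with a dyadic localization of the kind used in \cite{GS}. The gain of $\sqrt H$ from summing conditional variances is familiar from reinforcement learning \cite{AMK}. Lemma~\ref{lem:hull} bounds a convexified packing number in the sense of \cite{AMST}, by a variant of Dudley's projection argument \cite{Dud}.

\subsection{Contributions and Outline of this Paper}
Let $H\ge2$ be the effective horizon, let $\eps$ be a small loss per period, allowed from every initial state, and let $R=\sqrt H/\eps$. For finite MDPs with costs in $[0,1]$ and bounded envelope densities, we prove the following.
\begin{enumerate}
\item For spectral preferences, order $R^{1/2}=H^{1/4}\eps^{-1/2}$ bits are necessary and sufficient. The Lipschitz estimate gives only the upper bound $H^{1/2}\eps^{-1/2}$.
\item For law invariant coherent preferences and at most $b$ successors per transition, order $R^{(3b-4)/2}$ bits are necessary. The same order suffices if the densities are bounded away from zero. Otherwise it suffices up to a factor $(\log R)^{2b-2}$.
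\item With no limit on the number of successors, the worst-case number of policies for law invariant coherent preferences is doubly exponential in $R^{1/2}$.
\item The lower bounds hold with two actions and persist for randomized adaptive questionnaires. The upper bounds come from partitions of the preferences that do not depend on the MDP.
\end{enumerate}

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:known} records what existing tools give. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with the proofs of the lemmas in the appendices. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Definitions}
\subsubsection{Lotteries and Distortions}
A \emph{lottery} is a random cost with finitely many values. Fix $0\le\lambda<1<\Lambda<\infty$. Let $\G$ be the set of concave functions $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$, and slopes in $[\lambda,\Lambda]$. This set is convex, and compact in the supremum norm. Every $g\in\G$ satisfies $g(u)\ge u$.

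The \emph{$g$-law} of a lottery $X$ is the distribution with survival function $t\mapsto g(\Pb(X>t))$. Its mean and standard deviation are denoted by $\E_g[X]$ and $\sd_g(X)$. If $X^\downarrow$ is the nonincreasing rearrangement of $X$ on $(0,1)$, then
\begin{equation}\label{eq:Eg}
\E_g[X]=\min X+\int_{\min X}^{\max X}g(\Pb(X>t))\,dt=\int_0^1X^\downarrow(u)\,g'(u)\,du .
\end{equation}
If $Q$ is the $g$-law of $X$ and $f$ is any real function, the rearrangement inequality gives
\begin{equation}\label{eq:HL}
\int f\,dQ=\int_0^1f(X^\downarrow(u))\,g'(u)\,du\le\E_g[f(X)] .
\end{equation}
If $f$ is nondecreasing, the $g$-law of $f(X)$ is the image of $Q$ under $f$. We write $w(u)=\sqrt{u(1-u)}$, so that $\min\{u,1-u\}\le2w(u)^2$.

\subsubsection{Codes and Constants}
A \emph{code of length $k$} on a set is a map on that set with at most $2^k$ values. The positive constants $c_0,C,\eps_0,\delta_0$ may change from line to line. They depend only on $\lambda$ and $\Lambda$, and also on $b$ in case (B) of Section~\ref{sec:main}.

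\section{Problem Formulation}\label{sec:problem}
\subsection{Risk Preferences}
Let $\Tli$ be the set of nonempty compact convex subsets of $\G$. It is a compact metric space under the Hausdorff distance $d_\Theta$ induced by the supremum norm. The parameter $\theta\in\Tli$ determines the risk measure
\[
\rho_\theta(X)=\max_{g\in\theta}\E_g[X].
\]
By Kusuoka's representation \cite{Kus}, these are the law invariant coherent risk measures on an atomless space whose envelope densities lie in $[\lambda,\Lambda]$, restricted to lotteries. The singletons form the subset $\Tsp$ of \emph{spectral} risk measures \cite{Ace}.

When $\lambda=0$, the class $\Tsp$ contains the conditional value-at-risk (CVaR) with any tail mass of at least $1/\Lambda$. For suitable $\lambda>0$, the class $\Tli$ contains mixtures of the mean and CVaR, and first-order mean-semideviations with weight below one. Risk measures with unbounded densities, such as higher-order semideviations, are not included.

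\subsection{Risk-Sensitive Problem}
For real $H\ge2$ and $b\in\{2,3,\dots,\infty\}$, let $\mathcal M_b(H)$ be the class of MDPs with finite state and action sets, costs $c(s,a)\in[0,1]$, discount factor $\gamma=1-1/H$, and transition laws $q(s,a)$ supported on at most $b$ states. A \emph{policy} $\pi$ assigns an admissible action to each state. Its value $v^\pi_\theta$ is the fixed point of
\[
(\mathcal T^\pi_\theta v)(s)=(1-\gamma)\,c(s,\pi(s))+\gamma\,\rho_\theta(v(S')),\qquad S'\sim q(s,\pi(s)).
\]
This is the nested objective of \cite{Rus,SGH} multiplied by $1-\gamma$. It is thus a cost per period, and it lies in $[0,1]$. The optimal value $v^*_\theta=\min_\pi v^\pi_\theta$ is attained at all states by a single policy \cite[Theorem 4]{Rus}.

The operator $\mathcal T^\pi_\theta$ is monotone, and adding a constant $\zeta$ to its argument adds $\gamma\zeta$ to its value. Iterating it gives the comparison principle
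\begin{equation}\label{eq:comp}
f\le\mathcal T^\pi_\theta f+\zeta\quad\Longrightarrow\quad f\le v^\pi_\theta+H\zeta .
\end{equation}

\subsection{Perturbation of the Risk Preferences}
An \emph{$\eps$-portfolio} for an MDP $M$ and a class $\Theta\subset\Tli$ is a set of policies that contains, for each $\theta\in\Theta$, a policy $\pi$ with $v^\pi_\theta\le v^*_\theta+\eps$ at every state. Let $N(M,\Theta,\eps)$ be the least size of such a set, and put
\[
I_b(\Theta;H,\eps)=\sup_{M\in\mathcal M_b(H)}\log_2N(M,\Theta,\eps),\qquad R=\frac{\sqrt H}{\eps}.
\]
Up to rounding, $I_b$ is the worst-case number of bits that the DM must send to a planner who knows the MDP. Question (Q) has two parts.
\begin{enumerate}
\item[Q1.] How large is $I_b$?
\item[Q2.] Can its order be attained by a partition of $\Theta$, chosen before the MDP is known, such that all value functions are nearly constant on each cell?
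\end{enumerate}

\section{Results from the Lipschitz Estimate}\label{sec:known}
By \eqref{eq:Eg}, $|\rho_\theta(X)-\rho_{\tilde\theta}(X)|\le d_\Theta(\theta,\tilde\theta)$ for lotteries with values in $[0,1]$. Then \eqref{eq:comp} gives
\begin{equation}\label{eq:lip}
\|v^\pi_\theta-v^\pi_{\tilde\theta}\|_\infty\le H\,d_\Theta(\theta,\tilde\theta).
\end{equation}
This is the counterpart for our model of the Lipschitz theorem of \cite[Section 4.3]{SGH}. To turn it into a bound on $I_b$, one needs the following theorem.

\begin{theorem}[Bronshtein \cite{Bro}]\label{thm:bro}
Let $m\ge2$ and $0<\tau\le1$. The nonempty compact convex subsets of $[0,1]^m$ have a code of length $C_m\tau^{-(m-1)/2}$ such that sets with the same code are within Hausdorff distance $\tau$.
\end{theorem}

\begin{corollary}\label{cor:bro}
Let $0<\tau\le A$. Consider the concave functions on a fixed interval of length at most $\ell$ that take values in a fixed interval of length $A$ and are $(A/\ell)$-Lipschitz. They have a code of length $C\sqrt{A/\tau}$ such that functions with the same code differ by at most $\tau$.
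\end{corollary}
\begin{proof}
Rescale to the unit square and apply Theorem~\ref{thm:bro} to the subgraphs. The uniform distance between two $1$-Lipschitz functions is at most twice the Hausdorff distance between their subgraphs.
\end{proof}

Taking $\tau=\eps/(2H)$ and using \eqref{eq:lip} yields $I_b(\Tsp;H,\eps)\le C\sqrt{H/\eps}$. When $\lambda=0$, the factor $H$ in \eqref{eq:lip} has the right order (Example~\ref{ex:cvar}). Even so, the resulting bound on $I_b$ has the wrong order.

\section{Main Results}\label{sec:main}
We consider three cases.
\begin{enumerate}
\item[(S)] Spectral preferences: $\Theta=\Tsp$ and $2\le b\le\infty$.
\item[(B)] Bounded branching: $\Theta=\Tli$ and $2\le b<\infty$.
\item[(U)] Unrestricted branching: $\Theta=\Tli$ and $b=\infty$.
\end{enumerate}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $H\ge2$ and $0<\eps\le\eps_0$. In each case there is an integer
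\begin{equation}\label{eq:n}
n\ \ge\ \begin{cases}c_0R^{1/2}&\text{in case (S)},\\ c_0R^{(3b-4)/2}&\text{in case (B)},\\ \exp(c_0R^{1/2})&\text{in case (U)},\end{cases}
\end{equation}
an MDP $M\in\mathcal M_b(H)$ with actions $\{0,1\}$ and marked states $s_1,\dots,s_n$, and parameters $\theta_x\in\Theta$ indexed by $x\in\{0,1\}^n$, such that for all $x$, $j$, and $\pi$,
\begin{equation}\label{eq:gap}
v^*_{\theta_x}(s_j)=\tfrac12,\qquad v^\pi_{\theta_x}(s_j)\ge\tfrac12+4\eps\,\ind{\pi(s_j)\ne x_j}.
\end{equation}
In particular, $N(M,\Theta,\eps)\ge2^n$. The MDP has at most $3n(H+1)^2$ states in case (S), and at most $3n(H+1)^b$ states in case (B).
\end{theorem}

The first part of the next corollary is the limit on robustness theorems.

\begin{corollary}\label{cor:limits}
Let $M$ and $n$ be as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(i)] Let $\xi$ be any map from $\Theta$ to a metric space $(\Xi,d)$, and attach a policy to each point of $\Xi$. Suppose that the policy attached to $z$ is $\eps$-optimal for $\theta$ at every state whenever $d(z,\xi(\theta))\le r$. Then at least $2^n$ closed balls of radius $r$ are needed to cover $\xi(\Theta)$. For $\Xi=[0,1]^k$ with the supremum norm, this forces $k\log_2\lceil1/(2r)\rceil\ge n$.
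\item[(ii)] Suppose that a randomized adaptive procedure asks at most $k$ yes/no questions about $\theta$ and returns a policy. Suppose that for each $\theta\in\Theta$, with probability at least $1/2$, the average of $v^\pi_\theta-v^*_\theta$ over the marked states is at most $\eps$. Then $k\ge n/8-1$.
\item[(iii)] Suppose that $b=\infty$ or $H\ge\lceil\log_2n\rceil$. Then $M$ extends to an MDP in $\mathcal M_b(H)$ with a state $s_0$ such that at least $e^{n/8}$ policies are needed to give every $\theta\in\Theta$ a loss of at most $\eps/4$ at $s_0$.
\end{enumerate}
\end{corollary}

\subsection{Matching Upper Bounds}
\begin{theorem}\label{thm:upper}
Let $H\ge2$ and $0<\eps\le\eps_0$. There is a code on $\Theta$ of length
\begin{equation}\label{eq:len}
\begin{cases}
CR^{1/2}&\text{in case (S)},\\
CR^{(3b-4)/2}&\text{in case (B) with }\lambda>0,\\
CR^{(3b-4)/2}(\log R)^{2b-2}&\text{in case (B) with }\lambda=0,\\
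\exp(CR^{1/2})&\text{in case (U)},
\end{cases}
\end{equation}
with the following property. If $\theta$ and $\tilde\theta$ have the same code, then $\|v^\pi_\theta-v^\pi_{\tilde\theta}\|_\infty\le\eps/2$ for every $M\in\mathcal M_b(H)$ and every policy $\pi$. In particular, every optimal policy for $\theta$ is $\eps$-optimal for $\tilde\theta$.
\end{theorem}

Choosing one optimal policy for each value of the code gives an $\eps$-portfolio. Hence $I_b(\Theta;H,\eps)$ lies between the right-hand side of \eqref{eq:n} and \eqref{eq:len}.

\subsection{Discussion}
The two theorems answer Q1 and Q2 up to a constant factor in case (S) and in case (B) with $\lambda>0$. They do so up to a power of $\log R$ in case (B) with $\lambda=0$, and up to the constant in the exponent in case (U).

The exponents have a short explanation. A random walk in $[0,1]$ can take $H$ steps of size $H^{-1/2}$. A disagreement of $\delta$ about a lottery of unit size can therefore move the value by $\delta\sqrt H$, so preferences must be resolved to $\delta\approx1/R$. Up to location and scale, a lottery with $b$ outcomes has $b-1$ free probabilities and $b-2$ free values. A law invariant DM can price two such lotteries independently, to precision $\delta$, once their quantile functions are $\sqrt\delta$ apart in $L^2$. This takes a change of order $\delta$ in a probability or $\sqrt\delta$ in a value. The exponent is thus $(b-1)+(b-2)/2$.

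The lower bounds apply to all yes/no questions, including comparisons of lotteries. In the MDP of Theorem~\ref{thm:lower} each trajectory contains at most one choice, so dependence on time or history would not help. The upper bounds count arbitrary bits. We do not claim that the codes can be computed efficiently, or obtained from the same number of lottery comparisons.

\section{Proofs of Main Results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}
We first find many lotteries whose risks can be set independently. We then amplify the differences with a random walk.

\begin{definition}
A \emph{test family} of size $n$ and margin $\delta$ consists of parameters $\theta_x\in\Theta$, for $x\in\{0,1\}^n$, and lotteries $X_{j,a}$, for $1\le j\le n$ and $a\in\{0,1\}$. Each lottery has at most $b$ values, all in $[-1,1]$, and
\[
\rho_{\theta_x}(X_{j,a})=\delta\,\ind{a\ne x_j}\qquad\text{for all }x,j,a.
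\]
\end{definition}

\begin{lemma}\label{lem:tests}
For $0<\delta\le\delta_0$ there is a test family of margin $\delta$ whose size is at least $c_0\delta^{-1/2}$ in case (S), $c_0\delta^{-(3b-4)/2}$ in case (B), and $\exp(c_0\delta^{-1/2})$ in case (U). In case (S) the lotteries have two values.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tests}.\end{proof}

Put $T=\lfloor H\rfloor$ and $\tau=(128T)^{-1/2}$. To a lottery $X$ with $|X|\le1$ we attach an uncontrolled chain on pairs $(t,y)$, started at $(0,0)$. The cost at $(t,y)$ is $\frac12+y$. If $t<T$ and $|y|\le\frac14$, the state is \emph{active} and moves to $(t+1,y+\tau X)$. Otherwise it is absorbing. We keep only the reachable states. Since $\tau\le\frac14$, all costs lie in $[0,1]$. A state is determined by the number of times each value of $X$ has been drawn, so there are at most $(T+1)^b$ states when $X$ has at most $b$ values.

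\begin{lemma}\label{lem:walk}
Let $0<\delta\le H^{-1/2}$. The value of this chain at $(0,0)$ equals $\frac12$ if $\rho_\theta(X)=0$. It is at least $\frac12+\delta\sqrt H/128$ if $\rho_\theta(X)=\delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:walk}.\end{proof}

Take $\delta=1024/R$. For small $\eps_0$ we have $\delta\le\delta_0$ and $\delta\sqrt H=1024\eps\le1$. Take the test family of Lemma~\ref{lem:tests}. Let $M$ consist of disjoint chains for its $2n$ lotteries, together with states $s_1,\dots,s_n$ of cost $\frac12$. At $s_j$, action $a$ leads with certainty to the start of the chain for $X_{j,a}$.

Under $\theta_x$, Lemma~\ref{lem:walk} shows that action $x_j$ has value $\frac12$ at $s_j$. Since $\gamma\ge\frac12$, the other action has value at least $\frac12+\delta\sqrt H/256=\frac12+4\eps$. This proves \eqref{eq:gap}. An $\eps$-optimal policy for $\theta_x$ must therefore choose $x_j$ at every $s_j$, so $N(M,\Theta,\eps)\ge2^n$. The bound on the number of states follows from the count above. \qed

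\subsection{Proof of Corollary~\ref{cor:limits}}
For (i), the policies attached to the centers of a cover form an $\eps$-portfolio. The cube is covered by $\lceil1/(2r)\rceil^k$ balls.

By \eqref{eq:gap}, a policy whose average loss under $\theta_x$ is at most $\eps$ disagrees with $x$ at no more than $n/4$ marked states. By Hoeffding's inequality, a fixed policy has this property for at most a fraction $e^{-n/8}$ of all $x$. For (ii), draw $x$ uniformly and condition on the internal randomness of the procedure. There are then at most $2^k$ possible outputs, so $2^ke^{-n/8}\ge\frac12$.

For (iii), add an uncontrolled tree with root $s_0$ and costs $\frac12$ that ends at each marked state with probability $1/n$. Use depth $D=1$ if $b=\infty$, and a binary tree of depth $D=\lceil\log_2n\rceil$ otherwise. Under $\theta_x$ the optimal value is $\frac12$ throughout the tree. Since $\rho_\theta\ge\E$, the loss at $s_0$ is at least $\gamma^D$ times the average loss over the marked states. As $\gamma^D\ge\gamma^H\ge\frac14$, each policy serves at most a fraction $e^{-n/8}$ of all $x$. \qed

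\subsection{Proof of Theorem~\ref{thm:upper}}
We replace $d_\Theta$ by a notion of closeness that measures the error against the standard deviation under the distorted law.

\begin{definition}
Parameters $\theta$ and $\tilde\theta$ are \emph{$(\delta,b)$-close} if
\begin{equation}\label{eq:close}
\rho_{\tilde\theta}(X)\ge\E_g[X]-\delta\sd_g(X)-\delta^2
\end{equation}
for all $g\in\theta$ and all $[0,1]$-valued lotteries $X$ with at most $b$ values, and the same holds with $\theta$ and $\tilde\theta$ exchanged.
\end{definition}

\begin{lemma}\label{lem:perturb}
If $\theta$ and $\tilde\theta$ are $(\delta,b)$-close, then $\|v^\pi_\theta-v^\pi_{\tilde\theta}\|_\infty\le3\delta\sqrt H$ for every $M\in\mathcal M_b(H)$ and every $\pi$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:perturb}.\end{proof}

It remains to construct short codes such that parameters with the same code are $(C\delta,b)$-close. The theorem then follows by taking $\delta=1/(6CR)$.

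\medskip\noindent\textbf{Cases (S) and (U).} We encode single distortions, with more precision where their values are near $0$ or $1$.

\begin{lemma}\label{lem:net}
For $0<\delta\le\frac12$ there is a code on $\G$ of length $C\delta^{-1/2}$ such that any $g$ and $\tilde g$ with the same code satisfy
\[
|g(u)-\tilde g(u)|\le3\delta\,w(g(u))^{3/2}+2\delta^2\qquad\text{for all }u\in[0,1].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

Let $X$ take values in $[0,1]$, and put $\sigma=\sd_g(X)$. Chebyshev's inequality for the $g$-law gives
\[
\int w\bigl(g(\Pb(X>t))\bigr)^{3/2}dt\le\int\min\Bigl\{1,\frac{\sigma^2}{(t-\E_g[X])^2}\Bigr\}^{3/4}dt=6\sigma .
\]
By \eqref{eq:Eg}, equal codes therefore imply $\E_{\tilde g}[X]\ge\E_g[X]-18\delta\sigma-2\delta^2$. This settles case (S).

In case (U), encode $\theta$ by the set of codes of its elements. This takes $\exp(C\delta^{-1/2})$ bits. If two parameters have the same set, then each element of one shares its code with an element of the other. The parameters are thus $(18\delta,\infty)$-close.

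\medskip\noindent\textbf{Case (B).} Put $m=b-1$, so that $(3b-4)/2=(3m-1)/2$. Now a distortion has to be matched at only $m$ points at a time.

\begin{lemma}\label{lem:knots}
Let $0<\delta\le\frac12$ and $L=\log(1/\delta)$. There is a code on $\Tli$ with the following property. If $\theta$ and $\tilde\theta$ have the same code, $g\in\theta$, and $0\le P_1\le\dots\le P_m\le1$, then some $\tilde g\in\tilde\theta$ satisfies
\begin{equation}\label{eq:knots}
\tilde g(P_k)\ge g(P_k)-C\delta\,w(g(P_k))-C\delta^2,\qquad k=1,\dots,m.
\end{equation}
The length of the code is $C\delta^{-(3m-1)/2}$ if $\lambda>0$, and $C\delta^{-(3m-1)/2}L^{2m}$ if $\lambda=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:knots}.\end{proof}

Let $X$ have values $1\ge y_1>\dots>y_l\ge0$, where $l\le b$. Put $P_k=\Pb(X\ge y_k)$ for $k<l$, and $P_k=1$ for $l\le k\le m$. Then
\[
\E_g[X]=y_l+\sum_{k<l}(y_k-y_{k+1})\,g(P_k).
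\]
Clipping to $[y_{k+1},y_k]$ is a $1$-Lipschitz map, so it does not increase the standard deviation of the $g$-law. Hence $(y_k-y_{k+1})\,w(g(P_k))\le\sd_g(X)$. Multiplying \eqref{eq:knots} by $y_k-y_{k+1}$ and summing gives
\[
\rho_{\tilde\theta}(X)\ge\E_g[X]-Cm\delta\sd_g(X)-C\delta^2 .
\]
Parameters with the same code are therefore $(C\delta,b)$-close. \qed

\section{Examples with Conditional Value-at-Risk}\label{sec:examples}
CVaR with tail mass $\alpha$ corresponds to $g_\alpha(u)=\min\{u/\alpha,1\}$. The first example shows that Theorem~\ref{thm:upper} cannot be obtained by improving the constant in \eqref{eq:lip} when $\lambda=0$. The second explains the bound on the densities.

\begin{example}[Lipschitz Constant of Order $H$]\label{ex:cvar}
Let $\lambda=0$ and $1/\Lambda\le\alpha<\tilde\alpha\le1$. The uniform distance between $g_\alpha$ and $g_{\tilde\alpha}$ is $d=1-\alpha/\tilde\alpha$. Consider a state of cost $1$ that returns to itself with probability $\alpha$ and otherwise moves to an absorbing state of cost $0$. Its value is $1$ under $g_\alpha$, and $1/(1+(H-1)d)$ under $g_{\tilde\alpha}$. Letting $d\to0$ shows that the Lipschitz constant is at least $H-1$.
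\end{example}

\begin{example}[Unbounded Densities]\label{ex:unbounded}
Take states $s_1,\dots,s_n$ of cost $0$ and three absorbing states of costs $0$, $\frac34$, and $1$. At $s_j$, one action leads to cost $\frac34$. The other leads to cost $1$ with probability $2^{-j}$ and to cost $0$ otherwise. Under CVaR with tail mass $2^{-i}$, the second lottery has risk $1$ if $j\le i$ and risk at most $\frac12$ if $j>i$. A wrong choice loses at least $\gamma/4\ge\frac18$. For $\eps<\frac18$, the levels $i=1,\dots,n$ therefore need $n$ different policies. Since $n$ is arbitrary, $I_2$ would be infinite if we allowed $\Lambda=\infty$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For finite discounted MDPs and law invariant coherent risk measures with bounded densities, we have determined how finely preferences must be distinguished to find a nearly optimal policy. The horizon and the accuracy enter the bounds only through $\sqrt H/\eps$. The number of bits for spectral preferences grows as $H^{1/4}$, whatever the branching. For general preferences the exponent grows linearly with the branching, and with unrestricted branching the logarithm of the number of bits grows as $H^{1/4}$. We leave open whether the logarithmic factor in case (B) with $\lambda=0$ is needed.

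\appendix
\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}
Put $\kappa=\min\{1-\lambda,\Lambda-1\}\in(0,1]$. Scaling the lotteries of a test family lowers its margin to any smaller positive value. It is thus enough to find families with margin at least $\delta$.

\medskip\noindent\textbf{Case (S).} The function $g_0(u)=u+\kappa u(1-u)$ belongs to $\G$. Divide $[0,1]$ into $2n$ equal intervals, labeled by the pairs $(j,a)$. Let $g_x$ be obtained from $g_0$ by replacing it with its chord on each interval $(j,x_j)$. Then $g_x\in\G$, and we put $\theta_x=\{g_x\}$.

At the midpoint $u_{j,a}$ of interval $(j,a)$, the function $g_0$ exceeds its chord by $\kappa/(16n^2)$. Let $X_{j,a}$ be a Bernoulli variable with mean $u_{j,a}$, minus the value of the chord at $u_{j,a}$. By \eqref{eq:Eg}, this is a test family of margin $\kappa/(16n^2)$. Take $n=\lfloor\sqrt{\kappa/(16\delta)}\rfloor$.

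\medskip\noindent\textbf{From separated quantile functions to test families.} Suppose that $f_1,\dots,f_{2n}$ are nonincreasing step functions on $(0,1)$, each with at most $b$ values, such that
\begin{equation}\label{eq:pack}
\int_0^1f_i=0,\qquad\|f_i\|_2=1,\qquad\|f_i\|_\infty\le B,\qquad\|f_i-f_l\|_2^2\ge2r\quad(i\ne l),
\end{equation}
where $0<r\le1$. We claim that $\Tli$ has a test family of size $n$ and margin $\kappa r/(2B^2)$.

For $0\le t\le1$, the function $g_{i,t}(u)=u+(t\kappa/B)\int_0^uf_i$ belongs to $\G$. View $f_l$ as a lottery. Then \eqref{eq:Eg} gives $\E_{g_{i,t}}[f_l]=(t\kappa/B)\langle f_i,f_l\rangle$, and $\langle f_i,f_l\rangle\le1-r$ for $i\ne l$.

Label the indices $i$ by pairs $(j,a)$. Given $x$, put $t_{j,a}=1-r$ if $a=x_j$, and $t_{j,a}=1$ otherwise. Let $\theta_x$ be the convex hull of the functions $g_{i,t_i}$. For $i\ne l$ we have $t_i\langle f_i,f_l\rangle\le1-r\le t_l$, so $\rho_{\theta_x}(f_l)=t_l\kappa/B$. Since $B\ge1$, the lotteries
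\[
X_l=\frac{f_l-(1-r)\kappa/B}{2B}
\]
take values in $[-1,1]$, and they prove the claim.

\medskip\noindent\textbf{Case (B).} Let $0<h\le1/(4b)$. Put $P_0=0$, $P_b=1$, $z_1=1$, and $z_b=0$. Choose
\begin{align*}
P_k&\in h^2\mathbb Z\cap\Bigl[\frac kb,\ \frac kb+\frac1{2b}\Bigr],&&1\le k\le b-1,\\
z_k&\in h\mathbb Z\cap\Bigl[\frac{b-k}b,\ \frac{b-k}b+\frac1{2b}\Bigr],&&2\le k\le b-1 .
\end{align*}
There are at least $(4bh^2)^{-(b-1)}(4bh)^{-(b-2)}=c_0h^{-(3b-4)}$ choices.

For each choice, consider the function equal to $z_k$ on $(P_{k-1},P_k)$. This interval always contains $J_k=(\frac kb-\frac1{2b},\frac kb)$. The values $0$ and $1$ thus each have measure at least $1/(2b)$, so the standard deviation lies in $[1/(2\sqrt b),1/2]$. Subtract the mean and divide by the standard deviation. Call the result $f$ and its values $y_1,\dots,y_b$. Then
\[
\|f\|_\infty\le2\sqrt b,\qquad y_k-y_{k+1}\ge1/b,\qquad y_1-y_b\ge2,\qquad y_k=z_ky_1+(1-z_k)y_b .
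\]

Let $f$ and $\tilde f$ come from different choices. Put $d=\|f-\tilde f\|_2$ and $e=\max_k|y_k-\tilde y_k|$. The intervals $J_k$ show that $d\ge e/\sqrt{2b}$, so $d\ge h/(2b)$ if $e\ge h$. Suppose instead that $e<h$. The identity
\[
(z_k-\tilde z_k)(y_1-y_b)=(y_k-\tilde y_k)-\tilde z_k(y_1-\tilde y_1)-(1-\tilde z_k)(y_b-\tilde y_b)
\]
gives $|z_k-\tilde z_k|\le e<h$, and hence $z=\tilde z$. So the breakpoints differ, say $P_k<\tilde P_k$. The interval $(P_k,\tilde P_k)$ has length at least $h^2$, and on it
\[
\tilde f-f=\tilde y_k-y_{k+1}\ge\frac1b-h\ge\frac1{2b}.
\]
Again $d\ge h/(2b)$.

Thus \eqref{eq:pack} holds with $B=2\sqrt b$ and $r=h^2/(8b^2)$, after we discard one function if their number is odd. The margin is $\kappa h^2/(64b^3)$. Take $h=(64b^3\delta/\kappa)^{1/2}$.

\medskip\noindent\textbf{Case (U).} Divide $(0,1)$ into $k\ge2$ equal blocks. For $\omega\in\{0,1\}^k$, define a function on block $i$ by $-i/k+\omega_i/(2k)$ on the left half and $-i/k-\omega_i/(2k)$ on the right half. This function is nonincreasing and has oscillation at most $1$. Its mean does not depend on $\omega$. Its variance is
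\[
\frac{k^2-1}{12k^2}+\frac{\sum_i\omega_i}{4k^3}\in\Bigl[\frac1{16},\frac14\Bigr].
\]

By greedy selection and Hoeffding's inequality, there are at least $e^{k/8}$ words with pairwise Hamming distance at least $k/4$. At least $e^{k/8}/(k+1)$ of them have the same number of ones. The corresponding functions have equal means and variances, and their squared $L^2$ distances are at least $1/(16k^2)$. After standardization, \eqref{eq:pack} holds with $B=4$ and $r=1/(8k^2)$. We obtain a test family of size $\lfloor e^{k/8}/(2k+2)\rfloor$ and margin $\kappa/(256k^2)$. Take $k=\lfloor\sqrt{\kappa/(256\delta)}\rfloor$. \qed

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
If $\rho_\theta(X)=0$, then $\rho_\theta(\frac12+y+\tau X)=\frac12+y$. Hence $v(t,y)=\frac12+y$ is the fixed point.

Suppose that $\rho_\theta(X)=\delta$. Choose $g\in\theta$ with $\E_g[X]=\delta$, and let $Q$ be the $g$-law of $X$. Let $v^Q$ be the risk-neutral value of the same chain when the draws of $X$ have law $Q$. By \eqref{eq:HL}, $v^Q\le\mathcal T_\theta v^Q$. So \eqref{eq:comp} shows that $v^Q$ is a lower bound for the value. If $Y_t$ is the second coordinate after $t$ steps, then summation by parts gives
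\[
v^Q(0,0)-\tfrac12=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_Q[Y_t]=\tau\delta\sum_{t<T}\gamma^{t+1}\,\Pb_Q(\text{active at time }t).
\]

Consider the walk without absorption. Its total drift over $T$ steps is $T\tau\delta\le128^{-1/2}<\frac18$. By Kolmogorov's maximal inequality, its centered part leaves $[-\frac18,\frac18]$ within $T$ steps with probability at most $64T\tau^2=\frac12$. The chain is therefore active at all times $t<T$ with probability at least $\frac12$. Moreover, $\gamma^{t+1}\ge\gamma^H\ge\frac14$ for $t<T$, and $T\ge H/2$. The right-hand side above is thus at least
\[
\frac{\tau\delta T}8=\frac{\delta\sqrt T}{8\sqrt{128}}\ge\frac{\delta\sqrt H}{128}.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}
Put $\eta=\delta\sqrt H$. Values lie in $[0,1]$, so we may assume that $\eta\le1$. The function $\psi(y)=(1-\eta)y+\eta y^2$ maps $[0,1]$ onto itself. On that interval it is increasing, convex, and $2$-Lipschitz, and $y-\eta/4\le\psi(y)\le y$.

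Write $v=v^\pi_\theta$. Fix a state $s$, and let $X=v(S')$ with $S'\sim q(s,\pi(s))$. Choose $g\in\theta$ with $\E_g[X]=\rho_\theta(X)$, and put $\sigma=\sd_g(X)$. Since $\psi$ is increasing and quadratic,
\[
\E_g[\psi(X)]=\psi(\rho_\theta(X))+\eta\sigma^2,\qquad\sd_g(\psi(X))\le2\sigma .
\]
Applying \eqref{eq:close} to $\psi(X)$ gives
\[
\rho_{\tilde\theta}(\psi(X))\ge\psi(\rho_\theta(X))+\eta\sigma^2-2\delta\sigma-\delta^2\ge\psi(\rho_\theta(X))-\frac{2\delta^2}\eta .
\]
By convexity of $\psi$ and the bound $\psi(c)\le c$,
\[
\psi(v(s))\le(1-\gamma)\,c(s,\pi(s))+\gamma\,\psi(\rho_\theta(X))\le\bigl(\mathcal T^\pi_{\tilde\theta}(\psi\circ v)\bigr)(s)+\frac{2\delta^2}\eta .
\]
Now \eqref{eq:comp} yields $v-\eta/4\le\psi\circ v\le v^\pi_{\tilde\theta}+2H\delta^2/\eta=v^\pi_{\tilde\theta}+2\eta$. Exchanging the two parameters completes the proof. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
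Let $\mathbb D=\{1,\frac12,\frac14,\dots\}\cap[\delta^2,1]$. For $y\in[0,1]$, let $\langle y\rangle$ be the least element of $\mathbb D$ that is at least $y$. Then
\begin{equation}\label{eq:dyadic}
\min\{\langle y\rangle,\langle1-y\rangle\}\le\max\{4w(y)^2,\,2\delta^2\}.
\end{equation}

For each $\beta=2^{-k}\in\mathbb D$, record the least multiple $a$ of $\beta$ in $[0,1]$ with $g(a)\ge1-\beta$. This takes at most $k+1$ bits. Consider the intersections with $[0,1]$ of the $k+2$ intervals
\[
[0,\beta],\qquad[a-\beta,a+\beta],\qquad[a+2^i\beta,\,a+2^{i+1}\beta]\quad(0\le i<k),
\]
and discard those of zero length. The first interval contains $\{g\le\beta\}$. The others cover $\{g\ge1-\beta\}$.

On the first interval $g$ takes values in $[0,2\Lambda\beta]$, and on the others it takes values in $[1-2\Lambda\beta,1]$. Its slope is at most $\Lambda$ everywhere. By concavity, its slope to the right of $a+2^i\beta$ is at most $\beta/(2^i\beta)$. Hence Corollary~\ref{cor:bro} applies on each interval with $A=2\Lambda\beta$ and $\tau=\delta\beta^{3/4}\le A$. Record the resulting codes.

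Each of these codes has length $C\delta^{-1/2}\beta^{1/8}$. Since $\delta^{-1/2}\beta^{1/8}\ge1$, the total length, including the numbers $a$, is at most
\[
C\delta^{-1/2}\sum_{k\ge0}(k+2)\,2^{-k/8}\le C\delta^{-1/2}.
\]
Suppose that $g$ and $\tilde g$ have the same record. Given $u$, take $\beta=\min\{\langle g(u)\rangle,\langle1-g(u)\rangle\}$. Then $u$ lies in one of the intervals for this $\beta$, so $|g(u)-\tilde g(u)|\le\delta\beta^{3/4}$. The claim follows from \eqref{eq:dyadic}. \qed

\section{Proof of Lemma~\ref{lem:knots}}\label{app:knots}
\subsection{The Case $\lambda>0$}
Write $u=\sin^2t$ with $t\in[0,\pi/2]$. Then $du/dt=2w(u)$ and $|dw(u)/dt|\le1$. Divide $[0,\pi/2]$ into $\lceil2/\delta\rceil$ equal parts, each of length at most $\delta$. Let $U\subset[0,1]$ be the corresponding grid of values of $u$. For $P\in[0,1]$, let $\hat P$ be the largest point of $U$ with $\hat P\le P$. Then
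\begin{equation}\label{eq:grid}
w(\hat P)\le w(P)+\delta,\qquad P-\hat P\le2\delta\,(w(P)+\delta).
\end{equation}
Every $g\in\G$ satisfies
\begin{equation}\label{eq:small}
0\le g(u)-u\le\Lambda\min\{u,1-u\}\le2\Lambda w(u)^2 .
\end{equation}

First let $m\ge2$. For $(u_1,\dots,u_m)\in U^m$, consider the set
\[
\Bigl\{\Bigl(\frac{g(u_k)-u_k}{w(u_k)}\Bigr)_{k\le m}:\ g\in\theta\Bigr\},
\]
with $0/0=0$. By \eqref{eq:small}, it is a compact convex subset of $[0,\Lambda]^m$. Use Theorem~\ref{thm:bro} to encode each of these sets to Hausdorff accuracy $\delta$. The total length is $C\delta^{-m}\delta^{-(m-1)/2}$, as required.

Now let $m=1$. Put $f(t)=\max_{g\in\theta}(g(u)-u)/w(u)$, where $u=\sin^2t$. The numerator is $\Lambda$-Lipschitz in $u$. By \eqref{eq:small} and the quotient rule, $f$ is $4\Lambda$-Lipschitz in $t$ and vanishes at both endpoints. Record the integers $\lfloor f(t)/\delta\rfloor$ at the grid points. The first is $0$, and consecutive ones differ by at most $4\Lambda+1$. This takes $C/\delta$ bits.

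In both cases, suppose that $\theta$ and $\tilde\theta$ have the same code. For $g\in\theta$ there is then $\tilde g\in\tilde\theta$ with $\tilde g(\hat P_k)\ge g(\hat P_k)-\delta w(\hat P_k)$ for all $k$. Since $\tilde g$ is nondecreasing and $g$ is $\Lambda$-Lipschitz, \eqref{eq:grid} gives
\[
\tilde g(P_k)\ge g(P_k)-(2\Lambda+1)\,\delta\,(w(P_k)+\delta).
\]
Finally, $g(P)\ge P$ and $1-g(P)\ge\lambda(1-P)$, so $w(P)\le\lambda^{-1/2}w(g(P))$. This proves \eqref{eq:knots}.

\subsection{The Case $\lambda=0$}
A distortion can now be steep where it is almost $1$, and a grid fine enough to resolve this is too large. We avoid paying for the grid in $P_m$ by using the monotonicity of distortions. The tool is the following bound on how often a convex hull can grow.

\begin{lemma}\label{lem:hull}
Let $z^1,\dots,z^N$ lie in an axis-parallel box in $\mathbb R^m$ with side lengths $\ell_1,\dots,\ell_m\ge1$. Suppose that each $z^i$, $i\ge2$, is at Euclidean distance at least $1$ from the convex hull of its predecessors. Then
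\[
N\le C_m\,(\max_k\ell_k)^{1/2}\prod_k\ell_k^{1/2}.
\]
\end{lemma}
\begin{proof}
Take the box to be $\prod_k[0,\ell_k]$, and let $D=\operatorname{diag}(\ell_1,\dots,\ell_m)$. We measure lengths and volumes with the inner product $\langle y,z\rangle_*=y\cdot D^{-1}z$. Let $K_i$ be the convex hull of $z^1,\dots,z^i$, and let $d_i(p)$ be the $*$-distance from $p$ to $K_i$. The box $\mathcal B=\prod_k[-3\ell_k,4\ell_k]$ has $*$-volume $7^m\prod_k\ell_k^{1/2}$. On it,
\[
0\le d_N\le\dots\le d_1\le4\,(m\max_k\ell_k)^{1/2}.
\]
It is thus enough to show that $\int_{\mathcal B}(d_{i-1}-d_i)$ is bounded below by a positive constant depending only on $m$.

Choose a Euclidean unit vector $e$ with $e\cdot(z^i-y)\ge1$ for all $y\in K_{i-1}$. Put $\nu=\|De\|_*\ge1$. Consider the cylinder of points
\[
p=z^i+sDe+h,\qquad1\le s\le2,\quad e\cdot h=0,\quad\|h\|_*\le1 .
\]
It lies in $\mathcal B$. Since $\langle De,h\rangle_*=e\cdot h=0$, its $*$-volume is $\nu V_{m-1}$, where $V_{m-1}$ is the volume of the unit ball of $\mathbb R^{m-1}$ and $V_0=1$. For $y\in K_{i-1}$, the Cauchy--Schwarz inequality gives $\nu\|p-y\|_*\ge e\cdot(p-y)\ge1+s\nu^2$. Hence
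\[
d_{i-1}(p)\ge s\nu+\frac1\nu,\qquad d_i(p)\le\|p-z^i\|_*\le\sqrt{s^2\nu^2+1}\le s\nu+\frac1{2\nu}.
\]
Therefore $\int_{\mathcal B}(d_{i-1}-d_i)\ge V_{m-1}/2$.
\end{proof}

Call a pair $(P,g)$, with $g\in\theta$ and $0\le P_1\le\dots\le P_m\le1$, a \emph{configuration}. The construction has four steps.

\medskip\noindent\textbf{Step 1: Types.} In the notation of Appendix~\ref{app:net}, put
\[
\alpha_k=\langle g(P_k)\rangle,\qquad\beta_k=\langle1-g(P_k)\rangle,\qquad\mu_k=\min\{\alpha_k,\beta_k\},\qquad e_k=\delta\sqrt{\mu_k},
\]
and $\beta_0=1$. Then $\beta_0\ge\dots\ge\beta_m$ and $\delta^2\le e_k\le\mu_k$. The \emph{type} of the configuration is $(\alpha_k,\beta_k)_{k\le m}$. One of $\alpha_k$ and $\beta_k$ is at least $\frac12$, so there are at most $CL^m$ types.

\medskip\noindent\textbf{Step 2: Rounding.} We construct points $\hat P_k\le P_k$ with
\begin{equation}\label{eq:round}
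g(\hat P_k)\ge g(P_k)-e_k,\qquad\text{and hence}\qquad1-g(\hat P_k)\le2\beta_k .
\end{equation}
Start with $\hat P_0=0$, which satisfies the second inequality. By concavity, the slope of $g$ at $u>\hat P_{k-1}$ is at most $F_k'(u)$, where
\[
F_k(u)=\int_{\hat P_{k-1}}^u\min\Bigl\{\Lambda,\ \frac{2\beta_{k-1}}{t-\hat P_{k-1}}\Bigr\}\,dt .
\]
Put $i_k=\lfloor F_k(P_k)/e_k\rfloor$, and define $\hat P_k\in[\hat P_{k-1},P_k]$ by $F_k(\hat P_k)=i_ke_k$. Then \eqref{eq:round} holds. The type and the integers $i_1,\dots,i_k$ determine $\hat P_k$, independently of $\theta$.

We have $F_k(P_k)\le\Lambda P_k\le\Lambda\alpha_k$, and also
\[
F_k(P_k)\le\Lambda\beta_{k-1}+2\beta_{k-1}\log(1/\beta_{k-1})\le CL\beta_{k-1}.
\]
Use the first bound when $\mu_k=\alpha_k$ and the second when $\mu_k=\beta_k$. For a given type, $i_k$ then takes at most $CL\delta^{-1}(\beta_{k-1}/\beta_k)^{1/2}$ values.

A \emph{group} consists of all configurations with a given type and given $i_1,\dots,i_{m-1}$. The product of the last bounds telescopes, so each type has at most
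\begin{equation}\label{eq:groups}
C\,(L/\delta)^{m-1}\beta_{m-1}^{-1/2}
\end{equation}
groups.

\medskip\noindent\textbf{Step 3: Selection.} To a configuration attach the point $z=(g(\hat P_k)/e_k)_{k\le m}$. We have $g(\hat P_k)\in[0,\mu_k]$ if $\mu_k=\alpha_k$, and $g(\hat P_k)\in[1-2\mu_k,1]$ if $\mu_k=\beta_k$. The points of a group therefore lie in a box with sides $\ell_k=2\sqrt{\mu_k}/\delta\in[2,2/\delta]$.

Within each group, go through the values of $i_m$ in increasing order. As long as some configuration with the current value of $i_m$ has its point at distance more than $1$ from the convex hull of the points already selected in the group, select one such configuration. The distance to the empty set is infinite. By Lemma~\ref{lem:hull}, the number selected in the group is at most
\[
C\delta^{-(m+1)/2}\prod_k\mu_k^{1/4}\le C\delta^{-(m+1)/2}\beta_{m-1}^{1/2}.
\]
The inequality uses $\mu_{m-1},\mu_m\le\beta_{m-1}$ if $m\ge2$, and $\beta_0=1$ if $m=1$.

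The factor $\beta_{m-1}^{1/2}$ cancels the last factor in \eqref{eq:groups}. Summing over types, we select at most $C\delta^{-(3m-1)/2}L^{2m-1}$ configurations. The code of $\theta$ lists, for each of them, the type, the integers $i_1,\dots,i_m$, and the integers $\lfloor z_k\rfloor\le\delta^{-2}$. Each entry takes $CL$ bits, so the code has the stated length.

\medskip\noindent\textbf{Step 4: Decoding.} Suppose that $\tilde\theta$ has the same code as $\theta$. Let $(P,g)$ be a configuration for $\theta$, with point $z$. By construction, $z$ is within distance $1$ of a convex combination $\sum_lp_lz^l$ of selected points of its group whose last indices are at most $i_m$. The rounded points of these configurations satisfy $\hat P^l_k\le\hat P_k\le P_k$ for every $k$.

Since the codes agree, for each $l$ there is $\tilde g^l\in\tilde\theta$ with $\tilde g^l(\hat P^l_k)\ge e_k(z^l_k-1)$ for all $k$. By convexity, $\tilde g=\sum_lp_l\tilde g^l$ belongs to $\tilde\theta$. By monotonicity and \eqref{eq:round},
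\[
\tilde g(P_k)\ge\sum_lp_l\,\tilde g^l(\hat P^l_k)\ge e_k(z_k-2)\ge g(P_k)-3e_k .
\]
Finally, \eqref{eq:dyadic} gives $e_k\le2\delta\,w(g(P_k))+2\delta^2$. This proves \eqref{eq:knots}. \qed

\end{document}
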